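# HOW MANY CLOSURES HAS A CONVEX PROGRAM?

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex program can be closed in stages, by repeatedly merging constraints and closing the results. Under the constraint qualification of Blair, Borwein and Jeroslow, all such partial closures have one value. We determine what survives without the qualification, for consistent programs in $R^n$ with finitely many constraints and a linear objective.

The number of values is always finite. With three constraints its maximum is doubly exponential in $n$. If the dimension is unrestricted but the qualification fails only in codimension at most $k$, the maximum is triply exponential in $k$.

We also show that two convex sets in $R^n$ generate at most $5n+3$ sets under closure and intersection, and that this number is attained. For three convex sets the maximum is triply exponential in $n$.

**Key Words:** (1) Convexity (2) Constraint qualification (3) Kuratowski's closure problem

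---

Let $f:R^n\to R\cup\{+\infty\}$ be a proper convex function, finite on $\mathrm{dom}(f)$. Its closure $\mathrm{cl}(f)$ is its greatest lower semicontinuous minorant. We use the following facts from [10, §§6–7].

(i) $\mathrm{cl}(f)$ is proper and convex, agrees with $f$ on $\mathrm{relint}(\mathrm{dom} f)$, and is $+\infty$ outside $\mathrm{cl}(\mathrm{dom} f)$.

(ii) If $C$ is convex, $z\in\mathrm{relint}(C)$ and $x\in\mathrm{cl}(C)$, then $[z,x)\subseteq\mathrm{relint}(C)$. Also $\mathrm{relint}(\mathrm{cl}\,C)=\mathrm{relint}(C)$.

(iii) A linear map carries the relative interior of a convex set onto the relative interior of its image.

Given proper convex functions $f_h$ with domains $D_h$, for $h\in H=\{1,\dots,m\}$, consider

$$\text{(P)}\qquad \inf cx\quad\text{subject to } f_h(x)\le0\ \text{ for } h\in H$$

and its closure

$$\text{(P}'\text{)}\qquad \inf cx\quad\text{subject to } \mathrm{cl}(f_h)(x)\le0\ \text{ for } h\in H,$$

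with values $v(P)$ and $v(P')$. The program (P) is always taken to be consistent. A set constraint counts as one of the $f_h$, namely the function that is $0$ on the set and $+\infty$ elsewhere. A convex objective $f_0$ can be accommodated by minimizing a new variable $t$ subject to $f_0(x)-t\le0$.

Let $H'$ index the $f_h$ that are not closed. Blair, Borwein and Jeroslow [2] proved that $v(P)=v(P')$ when some feasible point lies in $\mathrm{relint}(D_h)$ for every $h\in H'$. This extended the limiting Lagrangean of [4] and [7]. They also gave a program with three constraints, one of them linear, whose two values differ. The related identity $\mathrm{cl}(\sup f_h)=\sup\mathrm{cl}(f_h)$ was later studied by Hantoute, López and Zălinescu [6], who give sufficient conditions for it.

The theorem of [2] identifies more than two values. Two constraints can be merged into their maximum without changing a program, and one can take closures before or after merging. Call a function *generated* if it is obtained from the $f_h$ by finitely many applications of $\max$ and $\mathrm{cl}$. If $g$ has such an expression in which every $f_h$ occurs, call

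$$\text{(P}_g\text{)}\qquad \inf cx\quad\text{subject to } g(x)\le0$$

a *partial closure* of (P). For set constraints the two operations are intersection and closure. Thus $x\in\mathrm{cl}(A\cap\mathrm{cl}\,B)$ is a partial closure of $x\in A$, $x\in B$.

Induction on the expression gives $\max_h\mathrm{cl}(f_h)\le g\le\max_h f_h$, so

$$v(P')\le v(P_g)\le v(P). \tag{1}$$

Under the qualification of [2], therefore, the placement of closure signs is immaterial. We ask how far this conclusion can be extended when the qualification fails.

To measure the failure, define the *defect* $\kappa$ of (P) as the least codimension of a linear subspace $W$ for which some feasible $x_0$ satisfies

$$D_h\text{ contains a neighborhood of }x_0\text{ in }(x_0+W)\cap\mathrm{aff}(D_h),\quad\text{for all }h\in H'. \tag{2}$$

The qualification of [2] says exactly that $\kappa=0$. The choice $W=\{0\}$ shows that $\kappa\le n$.

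Theorem 1 below bounds the number of partial closures in terms of $m$ and $\kappa$ alone. The bound is triply exponential in $\kappa$. Our main result, the example of Theorem 3, shows that no exponential can be removed, even for one linear inequality and two set constraints. Theorem 2 and the remark before it show that this form of example is minimal.

Counting questions of this kind go back to Kuratowski [9]. Two subsets of a topological space can generate infinitely many sets under closure and intersection; see Sherman [12, §5]. For polyhedra, finiteness follows by triangulation, as in [1]. The convex variants in [8] and [11] concern unary operations on a single set. We know of no earlier finiteness theorem for arbitrary convex sets, and of no lower bound comparable to Theorem 3.

We begin with the positive result.

**THEOREM 1:** *Let (P) have $m$ constraints and defect $\kappa$, and put*

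$$M=2^{(m+2)2^{\kappa+2}}.$$

*There are at most $2^M$ generated functions. The partial closures of (P) have at most $\min\{2^M,M^n\}$ distinct values.*

Three lemmas are needed. The first is the argument of [2], stated for functions. The second is a standard consequence of separation. The third counts the outcomes of a descent in dimension similar to the facial reduction of [3].

**LEMMA 1:** *Let $g_1,\dots,g_t$ be proper convex functions, all finite at $z$. If $z\in\mathrm{relint}(\mathrm{dom}\,g_j)$ whenever $g_j$ is not closed, then $\mathrm{cl}(\max_j g_j)=\max_j\mathrm{cl}(g_j)$.*

**PROOF:** The right side is a closed minorant of $\max_j g_j$, which gives one inequality. For the other, let the right side be finite at $x$, and put $y=\lambda x+(1-\lambda)z$ with $0<\lambda<1$. By (i) and (ii), for every $j$,

$$g_j(y)=\mathrm{cl}(g_j)(y)\le\lambda\,\mathrm{cl}(g_j)(x)+(1-\lambda)g_j(z).$$

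Take the maximum over $j$ and let $\lambda\to1$. Q.E.D.

**LEMMA 2:** *Let $Z_1,\dots,Z_t$ be convex sets containing $0$ in a finite-dimensional space $U$. Suppose that each spans $U$, but their intersection does not. Then for some $J$ with $|J|\ge2$, the span of $\bigcap_{j\in J}Z_j$ has codimension at least $|J|-1$ in $U$.*

**PROOF:** The interiors of the $Z_j$ are nonempty and have no common point. Separating their product from the diagonal of $U^t$ gives linear forms $\varphi_j$, not all zero, with $\sum\varphi_j=0$ and $\sum\varphi_j(z_j)\ge0$ for all $z_j\in Z_j$. Since every set contains $0$, we have $\varphi_j\ge0$ on $Z_j$.

Among the nonzero $\varphi_j$, choose a minimal nonempty subfamily, indexed by $J$, that satisfies a linear relation with positive coefficients. Then $|J|\ge2$. Its rank is $|J|-1$, because a second independent relation could be used to eliminate a coefficient while keeping the others nonnegative. All its members vanish on $\bigcap_{j\in J}Z_j$. Q.E.D.

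**LEMMA 3:** *Let $V$ have dimension $\kappa$. To each subspace $L$ attach at most $b$ convex subsets of $L$ containing $0$, one of which is $L$. Let $\mathcal L$ be the smallest family of subspaces that contains $V$ and contains the span of every finite intersection of sets attached to its members. Then, with $\mu=2b$,*

$$|\mathcal L|\le\mu^{2^{\kappa+2}-2}.$$

**PROOF:** Let $\nu_k$ count the members of codimension at most $k$, so that $\nu_{-1}=0$ and $\nu_0=1$.

Let $L\in\mathcal L$ have codimension $k\ge1$. By minimality of $\mathcal L$, we have $L=\mathrm{span}(Z_1\cap\dots\cap Z_t)$, with $Z_j$ attached to some $L_j\in\mathcal L\setminus\{L\}$. Each $L_j$ properly contains $L$.

Among the members properly containing $L$, choose $U$ of least dimension, and let its codimension be $k-s$. For every $J$, the span of $U\cap\bigcap_{j\in J}Z_j$ is a member of $\mathcal L$ between $L$ and $U$. It therefore equals $L$ or $U$.

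If some $U\cap Z_j$ spans $L$, then $L$ is determined by $U$ and $Z_j$. This accounts for at most $b\nu_{k-1}^2$ subspaces.

Otherwise every $U\cap Z_j$ spans $U$. Then each $L_j$ contains $U$, so it equals $U$ or has codimension at most $k-s-1$. By Lemma 2, applied to the sets $U\cap Z_j$, the subspace $L$ is determined by $U$ and at most $s+1$ of the $Z_j$. Hence

$$\nu_k\le\nu_{k-1}+b\nu_{k-1}^2+\sum_{s=1}^k\nu_{k-s}\bigl(b(1+\nu_{k-s-1})\bigr)^{s+1}. \tag{3}$$

Put $e_j=2^{j+2}$. We prove $\nu_j\le\mu^{e_j-2}$ by induction, the cases $j=-1,0$ being clear. This inequality implies $b(1+\nu_j)\le\mu^{e_j-1}$.

Assume it for $j<k$. The first two terms of (3) then total at most $\mu^{e_k-3}$. Since $s+3\le2^{s+1}$, the term with index $s$ is at most $\mu$ raised to the power

$$e_{k-s}-2+(s+1)(e_{k-s-1}-1)=\frac{s+3}{2^{s+1}}\,e_k-s-3\le e_k-s-3.$$

As $\mu\ge2$, we obtain $\nu_k\le\mu^{e_k-3}(1+\mu^{-1}+\mu^{-2}+\cdots)\le\mu^{e_k-2}$. Q.E.D.

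**PROOF OF THEOREM 1:** Choose $x_0$ and $W$ as in (2), with $W$ of codimension $\kappa$, and translate so that $x_0=0$. Let $\pi:R^n\to V=R^n/W$ be the quotient map. For convex sets $Z$ containing $0$, write $\mathrm{cone}(Z)=\bigcup_{t>0}tZ$. On such sets this operation commutes with finite intersections.

Put $\Gamma_h=\mathrm{span}(D_h)$ for $h\in H'$, and $\Gamma_h=\mathrm{cone}(D_h)$ otherwise. For $h\in H'$ and a subspace $L\subseteq V$, let $f_{h,L}$ be the closure of the function that equals $f_h$ on $\pi^{-1}(L)$ and $+\infty$ elsewhere.

Attach to each $L$ the sets $L$ and $\pi(\mathrm{cone}(\mathrm{dom}\,f_{h,L}))$ for $h\in H'$. Attach to $V$, in addition, the sets $\pi(\mathrm{cone}\,D_h)$ for $h\in H'$ and $\pi(\bigcap_{h\in I}\Gamma_h)$ for nonempty $I\subseteq H$. Since $2m+2^m\le2^{m+1}$, Lemma 3 applies with $\mu=2^{m+2}$.

Call the functions $f_h$ ($h\in H$) and $f_{h,L}$ ($h\in H'$, $L\in\mathcal L$) *pieces*. Every piece is nonpositive at $0$, and their number is at most $m(1+|\mathcal L|)<M$. We show that every generated function is a maximum of pieces. It suffices to show that if $g$ is such a maximum, then so is $\mathrm{cl}(g)$.

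Let $Z$ be the domain of a piece with index $h\in H'$. Then $D_h\cap W\subseteq Z\subseteq\Gamma_h$. By (2), $\mathrm{cone}(Z)$ contains the subspace $W\cap\Gamma_h$, and so is invariant under translation by it. Hence

$$\mathrm{cone}(Z)=\Gamma_h\cap\pi^{-1}\bigl(\pi(\mathrm{cone}\,Z)\bigr). \tag{4}$$

Let $I$ be the set of indices of the pieces forming $g$. By (4),

$$\pi(\mathrm{cone}(\mathrm{dom}\,g))=\pi\Bigl(\bigcap_{h\in I}\Gamma_h\Bigr)\cap\bigcap_Z\pi(\mathrm{cone}\,Z),$$

where $Z$ runs over the domains of those pieces of $g$ whose index is in $H'$. Therefore $L=\mathrm{span}(\pi(\mathrm{dom}\,g))$ belongs to $\mathcal L$.

The only pieces that are not closed are the $f_h$ with $h\in H'$. Restrict each such piece of $g$ to $\pi^{-1}(L)$. This leaves $g$ unchanged, and the piece now has domain $D'_h=D_h\cap\pi^{-1}(L)$.

Take $z\in\mathrm{relint}(\mathrm{dom}\,g)$. By (iii), $\pi(\mathrm{dom}\,g)$ is a neighborhood of $\pi(z)$ in $L$. By (4),

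$$\mathrm{cone}(D'_h)\supseteq\Gamma_h\cap\pi^{-1}(\pi(\mathrm{dom}\,g)).$$

So $\mathrm{cone}(D'_h)$ contains a simplex that is a neighborhood of $z$ in the subspace $\Gamma_h\cap\pi^{-1}(L)$, and this subspace contains $D'_h$. For small $\varepsilon\in(0,\tfrac12)$, the simplex multiplied by $\varepsilon$ lies in $D'_h$. Thus $\varepsilon z\in\mathrm{relint}(D'_h)$. Since $z\in D'_h$, (ii) gives $z/2\in\mathrm{relint}(D'_h)$.

Also $z/2\in\mathrm{dom}(g)$, so Lemma 1 applies at $z/2$. It shows that $\mathrm{cl}(g)$ is obtained by replacing each non-closed piece $f_h$ by $f_{h,L}$. This proves the bound $2^M$.

Finally, let $v=v(P_g)$ be finite. The convex sets on which the pieces of $g$ are nonpositive all contain $0$, but have no common point with $\{x\mid cx<v\}$. By Helly's theorem, some $n$ or fewer of them already have no common point with it. The program constrained by these pieces alone has value $v$. If instead $v=-\infty$, it is the value of the program with no constraints. There are at most $M^n$ sets of at most $n$ pieces. Q.E.D.

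**REMARK:** If only $f_1$ fails to be closed, there are at most $2^{m+2^{m-1}}$ generated functions, whatever $n$ and $\kappa$ may be. Indeed, list the $f_h$ and the functions $g_I=\mathrm{cl}(\max_{h\in I\cup\{1\}}f_h)$ for $I\subseteq H\setminus\{1\}$. A maximum of listed functions is closed unless it includes $f_1$. If it does include $f_1$, each $g_I$ in it can be replaced by the functions $f_h$, $h\in I$, without changing the maximum. Its closure is then on the list.

Two constraints are also too few for rapid growth.

**THEOREM 2:** *For $n\ge1$, two convex sets in $R^n$ generate at most $5n+3$ sets under closure and intersection. Some pair generates exactly this many.*

**PROOF:** Call the sets $A$ and $B$. Put $C_0=R^n$, and for $k\ge1$ put

$$A_k=A\cap C_{k-1},\qquad B_k=B\cap C_{k-1},\qquad C_k=\mathrm{cl}(A_k)\cap\mathrm{cl}(B_k).$$

The $k$-th *layer* consists of the five generated sets $A_k$, $B_k$, $\mathrm{cl}(A_k)$, $\mathrm{cl}(B_k)$, $C_k$.

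The layers together with $A\cap B$ form a family closed under intersection. Every member contains $A\cap B$. Within a layer, $A_k\cap B_k=A\cap B$ and $A_k\cap\mathrm{cl}(B_k)=A_k\cap C_k=A_{k+1}$, and symmetrically for $B_k$. A set in a later layer $l$ lies in $C_k$, and it meets $A_k$ and $B_k$ just as it meets $A_l$ and $B_l$.

Suppose $\dim C_s=\dim C_{s-1}\ge0$ for some $s\le n$. Then $A_s$, $B_s$ and $C_s$ have the same affine hull. By (ii), a relative interior point of $C_s$ is one of both $A_s$ and $B_s$. Lemma 1 gives $C_s=\mathrm{cl}(A\cap B)$, and hence $\mathrm{cl}(A_{s+1})=\mathrm{cl}(B_{s+1})=C_s$. The family is thus closed under closure as well. It consists of the first $s$ layers and $A_{s+1}$, $B_{s+1}$, $A\cap B$, which is at most $5n+3$ sets.

If there is no such $s$, then $C_n$ has at most one point. The sets in all later layers, and $A\cap B$, then equal $C_n$ or are empty. This leaves at most $5n+1$ sets.

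For equality, let $A$ consist of $\{0\}^{n-1}\times(0,2)$ and all $x$ whose first nonzero coordinate among $x_1,\dots,x_{n-1}$ is positive. Define $B$ in the same way with $(1,3)$ and "negative." Both sets are convex. For $k<n$ we have $C_k=\{x\mid x_1=\dots=x_k=0\}$, and $A_k$, $B_k$ are non-closed sets dense in opposite halves of $C_{k-1}$. These layers give $5(n-1)$ distinct unbounded sets. On the last axis we also obtain the eight intervals

$$(0,2),\ (1,3),\ [0,2],\ [1,3],\ [1,2],\ [1,2),\ (1,2],\ (1,2).$$

Q.E.D.

Applied to epigraphs, Theorem 2 shows that a program with two constraints has at most $5n+8$ partial closures. We now show what one further linear inequality makes possible.

**THEOREM 3:** *Let $r\ge0$ be an integer, and put $q=5r+23$ and $N=2^{2^r}$. Let $Y_1,\dots,Y_N$ be any closed convex subsets of a closed convex set $Y_0\subseteq R^p$, with nonempty intersection $Y_*$. There are convex sets $A,B$ and a closed halfspace $K$ in $R^q\times R^p$ such that the constraints*

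$$x\in A,\qquad x\in B,\qquad x\in K \tag{5}$$

*have the following properties.*

*(a) The feasible set of (P) is $\{0\}\times Y_*$, and that of (P′) projects onto $Y_0$.*

*(b) For every $S\subseteq\{1,\dots,N\}$, some partial closure has feasible set $\{0\}\times\bigcap_{s\in S\cup\{0\}}Y_s$.*

*(c) If $Y_*$ has an interior point, the defect is at most $q$.*

The construction first produces four rays, using a version of the even–odd device in [9] and [12, §5]. It then roughly squares the number of rays with every five further dimensions. The squaring uses the polynomials familiar from the neighborliness of cyclic polytopes [5].

**PROOF:** Put $d=r+2$. Write $x=(x_1,\dots,x_{d+1})$ with $x_1\in R^{18}$, $x_2,\dots,x_d\in R^5$ and $x_{d+1}\in R^p$. Note that $18+5(d-1)=q$. Let $X=R^q\times Y_0$.

Put $N_1=4$ and $N_{j+1}=\binom{N_j}{2}$. Since $N_2=6$ and $N_{j+1}\ge N_j^2/3$, we have $N_d\ge3N\ge N+2$.

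*Step 1: cones and rays.* Split $x_1=(u^1,u^2,u^3,u^4)\in R^6\times R^5\times R^4\times R^3$. The *length* of a nonnegative vector is the position of its last nonzero coordinate, and the zero vector has length $0$. The length of a sum is the larger of the two lengths. So

$$Q_0=\{x_1\ge0\mid\text{every }u^i\text{ has even length}\},$$

$$Q_1=\{x_1\ge0\mid\text{every nonzero }u^i\text{ has odd length}\}$$

are convex cones, and they meet only at $0$. For $s=1,\dots,4$, let $\rho_{1,s}$ be the ray generated by the first unit vector of the block $u^s$. It is an extreme ray of $Q_1$. All rays here include $0$.

For $1\le j<d$, regard $x_{j+1}$ as a polynomial in $\tau$ of degree at most four. Let $Q_{j+1}$ be the closed convex cone generated by

$$(\tau-s)^2(\tau-t)^2,\qquad1\le s<t\le N_j\quad(s,t\text{ integers}). \tag{6}$$

Let $Y_{j,s}$ consist of the members of $Q_{j+1}$ that vanish at $s$. The generators are nonnegative, and only one of them vanishes at both $s$ and $t$. Hence $Y_{j,s}\cap Y_{j,t}$ is the ray through that generator, and it is an extreme ray of $Q_{j+1}$. Number these rays $\rho_{j+1,1},\dots,\rho_{j+1,N_{j+1}}$.

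At the last level, put $Y_{d,s}=Y_s$ for $s\le N$, and $Y_{d,s}=Y_0$ for $N<s\le N_d$.

*Step 2: the constraints.* Put $F=\{0\}\times Y_*$ and $G_0=\{x\in X\mid x_1\in Q_0\setminus\{0\}\}$. For $1\le j\le d$, let $G_j$ consist of those $x\in X$ such that

$$x_i=0\text{ for }i<j,\qquad x_j\in Q_j\setminus\{0\},\qquad x_{j+1}\in Y_{j,s}\text{ whenever }x_j\in\rho_{j,s}. \tag{7}$$

Define

$$A=F\cup\bigcup_{j\text{ odd}}G_j,\qquad B=F\cup\bigcup_{j\text{ even}}G_j,\qquad K=\Bigl\{x\ \Big|\ \sum_{i=1}^4\sum_{k\ge i}u^i_k\le0\Bigr\}.$$

The sets $F,G_0,\dots,G_d$ are pairwise disjoint, so $A\cap B\cap K=F$. For $1\le j\le d$ we have

$$x'\in F\cup\bigcup_{k\ge j+2}G_k\quad\Longrightarrow\quad x'_1=\dots=x'_j=0\ \text{ and }\ x'_{j+1}\in Y_{j,s}\text{ for all }s. \tag{8}$$

Indeed, $x'_{j+1}=0$ if $j<d$, and $x'_{j+1}\in Y_*$ if $j=d$.

We check convexity. Each $Q_j\setminus\{0\}$ is convex. A positive combination of two of its points lies on the extreme ray $\rho_{j,s}$ only if both points do. Since $Y_{j,s}$ is convex, it follows that each $G_j$ is convex.

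Now let $x\in G_j$, let $x'$ lie in $F$ or in some $G_k$ with $k\ge j+2$, and let $0<\lambda<1$. Then $\lambda x+(1-\lambda)x'\in G_j$. For $j\ge1$ this follows from (7) and (8), and for $j=0$ it follows from $x'_1=0$. Thus $A$ and $B$ are convex.

*Step 3: passing from one level to the next.* Define the closed sets

$$T_{j,s}=\{x\in X\mid x_i=0\text{ for }i<j,\ x_j\in\rho_{j,s}\},\qquad E_{j,s}=\{x\in T_{j,s}\mid x_{j+1}\in Y_{j,s}\}.$$

Let $C=A$ if $j$ is odd, and $C=B$ if $j$ is even. By (7), the sets $C\cap T_{j,s}$ and $E_{j,s}$ have the same points with $x_j\ne0$. These points are dense in $E_{j,s}$. The remaining points of $C\cap T_{j,s}$ lie in $E_{j,s}$ by (8). Therefore

$$\mathrm{cl}(C\cap T_{j,s})=E_{j,s}. \tag{9}$$

Distinct rays meet only at $0$, so for $s\ne t$,

$$E_{j,s}\cap E_{j,t}=\{x\in X\mid x_1=\dots=x_j=0,\ x_{j+1}\in Y_{j,s}\cap Y_{j,t}\}. \tag{10}$$

For $j<d$, the sets (10) are exactly $T_{j+1,1},\dots,T_{j+1,N_{j+1}}$. By (9) and (10), all the $E_{j,s}$ are generated once the four sets $E_{1,s}$ are.

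*Step 4: the first level.* For a string $\ell=\ell_1\ell_2\ell_3\ell_4$ that is entrywise at most $6543$, put

$$O(\ell)=\{x\in X\mid x_1\ge0,\ \text{each }u^i\text{ has length at most }\ell_i\}.$$

Consider the operations $\alpha(Z)=\mathrm{cl}(A\cap Z)$, $\beta(Z)=\mathrm{cl}(B\cap Z)$ and $\gamma(Z)=K\cap Z$. They take $O(\ell)$ to $O(\ell')$ by these rules:

- $\alpha$ rounds each positive entry down to an odd number, provided $\ell'$ has at least two nonzero entries.
- $\beta$ rounds each entry down to an even number, provided $\ell'\ne0000$.
- $\gamma$ takes the entrywise minimum with $0123$.

The third rule is immediate from the definition of $K$. In the first two, the intersection lies in $O(\ell')$ by parity. Conversely, the points whose lengths are exactly $\ell'$ are dense in $O(\ell')$, and the provisos place them in $G_1$ or $G_0$ respectively.

Since $A,B\subseteq O(6543)$, we get $\mathrm{cl}(A)=O(5533)$ and $\mathrm{cl}(B)=O(6442)$. The rules then give

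$$\begin{aligned}
&6442\xrightarrow{\alpha}5331\xrightarrow{\beta}4220\xrightarrow{\alpha}3110\xrightarrow{\beta}2000,\\
&5533\xrightarrow{\beta}4422\xrightarrow{\alpha}3311\xrightarrow{\beta}2200\xrightarrow{\gamma}0100,\\
&6442\xrightarrow{\alpha}5331\xrightarrow{\gamma}0121\xrightarrow{\beta}0020,\\
&5533\xrightarrow{\gamma}0123\xrightarrow{\alpha}0113\xrightarrow{\beta}0002.
\end{aligned}$$

No point of $A$ has a block $u^i$ of length $2$. So the set at the end of row $s$ meets $A$ in $A\cap T_{1,s}$. By (9), one more application of $\alpha$ yields $E_{1,s}$.

*Step 5: conclusion.* The feasible set of (P′) is $\mathrm{cl}(A)\cap\mathrm{cl}(B)\cap K=O(0122)$, which projects onto $Y_0$. With Step 2 this proves (a).

The intersection of the generated sets $E_{d,s}$ over $s\in S\cup\{N+1,N+2\}$ is the set in (b). Intersecting it with $\mathrm{cl}(A)\cap\mathrm{cl}(B)\cap K$ leaves it unchanged and makes all three constraints occur in its expression.

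For (c), use $W=\{0\}\times R^p$ and $x_0=(0,y_0)$ in (2), with $y_0$ interior to $Y_*$. Q.E.D.

**COROLLARY:** *Let $\Phi(n)$ be the largest number of values of the partial closures of a consistent program (P) with three constraints in $R^n$. Let $\Psi(k)$ be the same maximum over three-constraint programs of any dimension with defect at most $k$. Let $\Omega(n)$ be the largest number of sets generated by three convex sets in $R^n$ under closure and intersection. For $n\ge25$ and $k\ge23$, with logarithms to base $2$,*

$$\begin{aligned}
\lfloor(n-24)/5\rfloor&\le\log\log\Phi(n)\le n+2+\log(5n),\\
\lfloor(k-23)/5\rfloor&\le\log\log\log\Psi(k)\le k+5,\\
\lfloor(n-25)/5\rfloor&\le\log\log\log\Omega(n)\le n+6.
\end{aligned}$$

*All three lower bounds hold with constraints of the form (5).*

**PROOF:** The first two upper bounds are Theorem 1 with $m=3$, using $\kappa\le n$ for the first.

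For the third, the sets need not have a common point. Replace each set $C$ by the convex cone $\{0\}\cup\{(tx,t)\mid x\in C,\ t>0\}$. On cones, taking the section at $t=1$ commutes with closure and intersection. The three cones contain $0$, so Theorem 1 applies to them with $\kappa\le n+1$.

For each lower bound, apply Theorem 3 with $r$ equal to the left side, and write $y=x_{d+1}$.

For $\Phi$, take $p=n-q\ge1$ and $Y_s=\{y\mid y_1\ge s\}$ for $0\le s\le N$. Minimizing $y_1$ gives the values $0,1,\dots,N$.

For $\Psi$, take $p=N$, $Y_0=\{y\mid y\ge0\}$ and $Y_s=\{y\ge0\mid y_s\ge2^s\}$. Minimizing $\sum_s y_s$ gives the $2^N$ distinct values $\sum_{s\in S}2^s$. By (c), the defect is at most $q\le k$.

For $\Omega$, take $p=n-q\ge2$, $Y_0=R^p$ and $Y_s=\{y\mid y_2\ge2sy_1-s^2\}$. A point with $y_1=s$ and $y_2=s^2-\tfrac12$ lies in every $Y_t$ except $Y_s$. So the $2^N$ sets in (b) are distinct. Q.E.D.

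The corollary fixes the number of exponentials in each count. It does not fix the coefficient of $n$ or $k$ in the top exponent, for which our bounds are $1/5$ and $1$.
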